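\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{result}{Result}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pfail}{p_{\text{fail}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lmax}{\ell_{\max}}

\begin{document}

\title{Bidirectional PageRank Estimation: The Optimal Worst-Case Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, the worst-case number of queries needed to estimate one Personalized PageRank (PPR) value in an undirected graph. The bound is tight simultaneously in the threshold $\delta$, relative error, failure probability, teleport probability $\alpha$, target degree $d_t$ and maximum degree $\Delta$. In particular, the running time $\sqrt{d_t/\delta}$ of Lofgren, Banerjee and Goel improves to $(d_t/\delta)^{1/(2+2\kappa)}$ for an explicit $\kappa(\alpha,\Delta)>0$, and no smaller exponent is possible. The estimator does not need to know $\Delta$. We also estimate arbitrary graph diffusions, with a number of queries that grows only as the square root of the mean walk length.
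\end{abstract}

\section{Introduction}

Personalized PageRank~\cite{page} measures how close a target node $t$ is to a source node $s$. Let $W=D^{-1}A$ be the random-walk matrix of a graph. For teleport probability $\alpha$, the PPR vector of $s$ is
\[
\pi_s=\alpha\, e_s\bigl(I-(1-\alpha)W\bigr)^{-1}.
\]
Equivalently, $\pi_s$ is the law of the endpoint of a walk from $s$ that halts with probability $\alpha$ before each step. On a large network, one wants a single entry without reading the whole graph. Given a threshold $\delta$ and a relative error $\epsilon$, we ask for an estimate satisfying
\begin{equation}\label{eq:goal}
\PP\Bigl[\,\bigl|\widehat\pi_s[t]-\pi_s[t]\bigr|\le\epsilon\max\{\pi_s[t],\delta\}\Bigr]\ge1-\pfail .
\end{equation}
Throughout, we write $N=d_t/\delta$ and $\Lambda=\ln(1/\pfail)$.

Lofgren, Banerjee and Goel~\cite{lbg} combined a local push with random walks to obtain running time $O(\alpha^{-1}\sqrt{\Lambda N}/\epsilon)$ for every pair in an undirected graph. They asked for a worst-case lower bound. Bertram and Jensen~\cite{bj} and Cui, Wei and Yang~\cite{cwy} have since shown that the square root is necessary when degrees are unrestricted and $\epsilon,\pfail$ are constants. An older $\Omega(1/\sqrt\delta)$ bound~\cite{fastppr} holds even on $3$-regular graphs, but it lets $\alpha$ tend to $0$ with $\delta$. We show that for every fixed $\alpha$ and every degree bound, the true exponent is strictly below $1/2$, and we compute it.

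\subsection{Our Contribution}

We assume $\alpha,\epsilon\in(0,\frac12]$, $\delta\in(0,1]$ and $\pfail\in(0,\frac13]$. All implied constants are absolute. Let $\Delta\ge3$ be an integer bounding the degrees. Define $\xi>1$ and $\kappa>0$ by
\begin{equation}\label{eq:kappa}
(1-\alpha)\bigl((\Delta-1)\xi+\xi^{-1}\bigr)=\Delta,\qquad \kappa=\frac{\ln\xi}{\ln(\Delta-1)} .
\end{equation}
For $K\ge1$, put
\begin{equation}\label{eq:Q}
Q_\kappa(K)=\min\left\{\Bigl(\frac{KN}{\epsilon^2}\Bigr)^{\frac1{2+2\kappa}},\ \Bigl(\frac{KN^2}{\epsilon^2}\Bigr)^{\frac1{3+4\kappa}},\ \Bigl(\frac N\epsilon\Bigr)^{\frac1{1+2\kappa}},\ \frac K{\epsilon^2\delta}\right\}.
\end{equation}

\begin{result}[See Theorems~\ref{thm:acc} and~\ref{thm:time} in Section~\ref{sec:algo}]
For every undirected graph and every pair $(s,t)$, the estimator \texttt{Balanced-BiPPR} satisfies~\eqref{eq:goal} in expected time $O(Q_\kappa(\Lambda)/\alpha)$. With another setting of its one tuning parameter, it makes $O(Q_\kappa(\Lambda/\alpha))$ expected queries.
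\end{result}

\begin{result}[See Theorem~\ref{thm:lower} in Section~\ref{sec:lower}]
Whenever $\epsilon\delta$ is below an absolute constant, every estimator satisfying~\eqref{eq:goal} needs $\Omega(Q_\kappa(\Lambda/\alpha))$ expected queries in the worst case.
\end{result}

Thus the query bound is optimal in all six parameters, and the running time is optimal for every fixed $\alpha$. For $\alpha=0.2$ and constant $\epsilon,\pfail$, the exponent of $d_t/\delta$ is as follows.
\begin{center}
\begin{tabular}{l|ccccc}
Maximum degree & \ $3$\ & \ $4$\ & \ $10$\ & \ $100$\ & \ $\to\infty$\\ \hline
Earlier bounds~\cite{lbg,cwy}\ \ & $0.5$ & $0.5$ & $0.5$ & $0.5$ & $0.5$\\
This paper (tight) & \ $0.306$\ & \ $0.376$\ & \ $0.446$\ & \ $0.476$\ & $0.5$
\end{tabular}
\end{center}
With no degree restriction, the query complexity is $\Theta(Q_0(\Lambda/\alpha))$. This agrees with~\cite{cwy} for constant $\epsilon,\pfail$ and extends their characterization to every accuracy and confidence. Up to a logarithm, the same upper bound holds for any distribution of walk lengths.

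\begin{result}[See Theorem~\ref{thm:diff} in Section~\ref{sec:diff}]
An entry of any graph diffusion with mean walk length $\bar L$ can be estimated with $O\bigl(Q_0((1+\bar L)\Lambda)\ln(N/\epsilon)\bigr)$ expected queries.
\end{result}

\subsection{Existing Approaches for PageRank Estimation}

\noindent\textbf{Monte Carlo Methods}: Counting the walks from $s$ that end at $t$~\cite{alno} gives~\eqref{eq:goal} in time $O(\Lambda/(\alpha\epsilon^2\delta))$. This is the last term of~\eqref{eq:Q}.

\smallskip\noindent\textbf{Linear-Algebraic Iterations}: The local push of Andersen, Chung and Lang~\cite{acl} reduces all degree-normalized residuals to $\rho$ in time $O(1/(\alpha\rho))$. It needs only $O(1/\rho)$ queries, as emphasized in~\cite{cwy}. Versions that are faster for small $\alpha$ appear in~\cite{cwy,zhou,lxyz}. Gleich, Kloster and Nassar~\cite{gkn} bound the localization of PPR vectors in terms of the degree sequence.

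\smallskip\noindent\textbf{Bidirectional Techniques}: The closest result is that of Cui, Wei and Yang~\cite{cwy}. For small constant $\epsilon$, constant $\pfail$, unrestricted degrees and $d_s\le d_t$, they show that the query complexity is $\Theta(\min\{m,\sqrt{N/\alpha},N,1/(\alpha\delta)\})$. Our hard instances, like theirs, hide a set of swapped edges.

Pushing from both endpoints and sampling in between is due to Vial and Subramanian~\cite{vs}. The same design underlies \texttt{TriPPR} of Bertram et al.~\cite{tri}, who study instance-optimality on directed graphs for constant $\alpha$ and $\epsilon$. Balancing the work at run time goes back to~\cite{fastppr}. An $\epsilon^{-2/3}$ rate, as in the second term of $Q_0$, is known for effective resistance and diagonally dominant systems~\cite{cww,kwy}, with a nearly matching lower bound for the former~\cite{cwy}. Thorup et al.~\cite{twwy} obtained an exponent depending on $\alpha$ and the in-degree for a different problem, global PageRank in directed graphs.

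Our upper bound adds to these ideas a sharp estimate of the mass that a push leaves behind. Our lower bound adds a bounded-degree construction that matches this estimate in every parameter.

\section{PageRank Estimation in Undirected Graphs}\label{sec:algo}

\subsection{Preliminaries}

The graph is simple, with $n$ nodes, $m$ edges and no isolated node. The volume of a set of nodes is the sum of their degrees. A query returns a degree or one entry of an adjacency list, and answers are remembered. Arithmetic and dictionary operations have unit cost.

Write $b=\Delta-1$. The function $\psi(x)=(bx+1/x)/\Delta$ is increasing on $[1,\infty)$. There it satisfies $1+(x-1)/3\le\psi(x)\le x$ and $\psi(x)\ge2x/3$. Since~\eqref{eq:kappa} says $\psi(\xi)=1/(1-\alpha)$, the root $\xi$ is well defined, and
\begin{equation}\label{eq:facts}
1\le(1-\alpha)\xi\le1+2\alpha,\qquad \xi\le3,\qquad\kappa<2,\qquad \Delta^\kappa\le\xi^2\le9 .
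\end{equation}
In particular, $\kappa=\Theta(\alpha/\ln\Delta)$.

The matrices $DW^k$ are symmetric, which gives the identity $d_u\pi_u[v]=d_v\pi_v[u]$ used in~\cite{lbg}. A \emph{push pair} for a node $u$ is a pair $(p,r)$ of nonnegative row vectors with
\begin{equation}\label{eq:pair}
r=e_u-\alpha^{-1}p\bigl(I-(1-\alpha)W\bigr),\quad\text{equivalently}\quad \pi_u=p+\sum_v r[v]\,\pi_v .
\end{equation}
Both vectors vanish outside the component of $u$, and $\|r\|_1\le1$. The pair has \emph{level} $\rho$ if $r[v]\le\rho d_v$ for all $v$.

\subsection{A Bound on the Residual Mass}

The usual analysis uses only $\|r\|_1\le1$. However, residual mass can be spread thinly only if it has travelled far, and most of it is absorbed on the way.

\begin{lemma}\label{lem:mass}
Let $S\ge1$. Every push pair of level $S^{-1-\kappa}$ has $\|r\|_1\le14S^{-\kappa}$.
\end{lemma}

\begin{proof}
Let the pair belong to $u$. On the component of $u$, set $\phi(v)=\xi^{\operatorname{dist}(u,v)}+2$. We claim that $(1-\alpha)W\phi\le\phi$. At $u$, this reads $(1-\alpha)(\xi+2)\le3$, which follows from~\eqref{eq:facts}. A node $v$ at distance $k\ge1$ has a neighbor at distance $k-1$, and its at most $b$ other neighbors are at distance at most $k+1$. Hence
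\[
(1-\alpha)(W\phi)(v)\le(1-\alpha)\bigl(\xi^k\psi(\xi)+2\bigr)\le\phi(v).
\]
Multiplying the first identity of~\eqref{eq:pair} by $\phi$ now gives $\sum_v r[v]\phi(v)\le\phi(u)=3$.

Let $h=\lfloor\log_bS\rfloor$. The residual mass at distance at least $h$ is at most $3\xi^{-h}\le9S^{-\kappa}$. At most $3b^{h-1}$ nodes are at distance less than $h$. Their volume is at most $3\Delta b^{h-1}\le5S$, so they hold residual mass at most $5S^{-\kappa}$. \qed
\end{proof}

\subsection{The \texttt{Balanced-BiPPR} Algorithm}

The algorithm has two parts.
\begin{itemize}
\item \textbf{Push work}: We maintain push pairs $(p_s,r_s)$ and $(p_t,r_t)$ and repeatedly halve their level with Algorithm~\ref{alg:push}. Each of its updates preserves~\eqref{eq:pair}.
\item \textbf{Walk work}: We start walks from the residual of $s$ and score their endpoints by the residual of $t$.
\end{itemize}

\begin{algorithm}[ht]
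\caption{\texttt{HalfPush}$(p,r,\rho)$, after~\cite{acl}}\label{alg:push}
\begin{algorithmic}[1]
\WHILE{some node $v$ has $r[v]>\rho d_v$}
\STATE $x\gets r[v]/2$;\quad $r[v]\gets x$;\quad $p[v]\gets p[v]+\alpha x$
\STATE add $(1-\alpha)x/d_v$ to $r[v']$ for each neighbor $v'$ of $v$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

By symmetry and~\eqref{eq:pair} for $t$, each node $u$ satisfies
\[
\pi_u[t]=\frac{d_t}{d_u}\pi_t[u]=\frac{d_t}{d_u}p_t[u]+d_t\sum_v\pi_u[v]\frac{r_t[v]}{d_v}.
\]
Substituting this into~\eqref{eq:pair} for $s$ yields
\begin{equation}\label{eq:split}
\pi_s[t]=\underbrace{p_s[t]+d_t\sum_u\frac{r_s[u]\,p_t[u]}{d_u}}_{P}\;+\;\EE[X],\qquad X=d_t\|r_s\|_1\frac{r_t[v]}{d_v},
\end{equation}
where $X$ is sampled by drawing $u\sim r_s/\|r_s\|_1$ and then $v\sim\pi_u$. If the pair of $t$ has level $\rho$, then $0\le X\le B:=d_t\rho\|r_s\|_1$. The number of samples is $w(B)=\lceil6\bar w(B)\rceil$, where
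\[
\bar w(B)=\begin{cases}0&\text{if }B\le\epsilon\delta,\\[2pt] \Lambda\epsilon^{-2}\min\{B/\delta,\,B^2/\delta^2\}&\text{otherwise.}\end{cases}
\]
Algorithm~\ref{alg:main} pushes until these walks, at a price of $\omega$ each, cost no more than another round of pushes.

\begin{algorithm}[ht]
\caption{\texttt{Balanced-BiPPR}$(s,t,\delta,\epsilon,\pfail,\omega)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $(p_s,r_s)\gets(0,e_s)$;\quad $(p_t,r_t)\gets(0,e_t)$;\quad $\rho\gets1/d_t$
\WHILE{$\omega\cdot w(d_t\rho\|r_s\|_1)>(\|r_s\|_1+\|r_t\|_1)/\rho$}
\STATE $\rho\gets\rho/2$;\quad \texttt{HalfPush}$(p_s,r_s,\rho)$;\quad \texttt{HalfPush}$(p_t,r_t,\rho)$
\ENDWHILE
\STATE compute $P$, and draw $w(d_t\rho\|r_s\|_1)$ independent copies of $X$, as in~\eqref{eq:split}
\RETURN $P$ plus the mean of the copies (just $P$ if there are none)
\end{algorithmic}
\end{algorithm}

\subsection{Analyzing the Performance of \texttt{Balanced-BiPPR}}

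\noindent\textbf{Accuracy Analysis}: Correctness does not depend on $\omega$ or $\Delta$.

\begin{theorem}\label{thm:acc}
For every $\omega\ge1$, Algorithm~\ref{alg:main} satisfies~\eqref{eq:goal}. Its output is unbiased whenever it samples a walk.
\end{theorem}

\begin{proof}
The loop is deterministic, and it ends at the latest when $d_t\rho\le\epsilon\delta$. The pair of $t$ has level $\rho$ at every test, including the first. Thus $X\in[0,B]$, and~\eqref{eq:split} gives both unbiasedness and $\EE[X]\le\pi_s[t]$.

If $B\le\epsilon\delta$, the error is at most $B$. If $\epsilon\delta<B\le\delta$, Hoeffding's inequality bounds the failure probability by $2\exp(-2w(B)\epsilon^2\delta^2/B^2)$. If $B>\delta$, put $y=\max\{\pi_s[t],\delta\}$. Then $\operatorname{Var}X\le By$, and Bernstein's inequality gives the bound
\[
2\exp\Bigl(-\frac{w(B)\epsilon^2y^2}{2By+2B\epsilon y/3}\Bigr)\le2\exp\Bigl(-\frac{w(B)\epsilon^2\delta}{3B}\Bigr).
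\]
Both bounds are at most $2e^{-2\Lambda}\le\pfail$. \qed
\end{proof}

When $B\le\epsilon\delta$, sampling a single walk restores unbiasedness and keeps the error at most $B$. This costs $O(1/\alpha)$ extra time.

\smallskip\noindent\textbf{Running Time Analysis}: Lemma~\ref{lem:mass} helps twice: it makes each round of pushes cheaper, and it shrinks the range of $X$.

\begin{theorem}\label{thm:time}
On every undirected graph of maximum degree at most $\Delta$ and for every pair $(s,t)$, Algorithm~\ref{alg:main} takes $O(Q_\kappa(\Lambda)/\alpha)$ expected time if $\omega=1$, and makes $O(Q_\kappa(\Lambda/\alpha))$ expected queries if $\omega=1/\alpha$.
\end{theorem}

We first recall the cost of one round.

\begin{lemma}[cf.~\cite{acl,cwy}]\label{lem:push}
If \texttt{HalfPush}$(p,r,\rho)$ starts with $\|r\|_1=\mu$, its pushes take $O(\mu/(\alpha\rho))$ time and $O(\mu/\rho)$ queries.
\end{lemma}

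\begin{proof}
A push at $v$ costs $O(d_v)$ and lowers $\|r\|_1$ by more than $\alpha\rho d_v/2$. This proves the time bound. Every node pushed during the call ends with $r[v]>\rho d_v/2$, so these nodes have volume at most $2\mu/\rho$. We query only their adjacency lists and the degrees of their neighbors. \qed
\end{proof}

To find the nodes to push at no extra cost, keep them in a queue, and keep the other nodes with positive residual in buckets indexed by $\lceil\log_2(d_tr[v]/d_v)\rceil$. Halving $\rho$ moves one bucket into the queue.

\begin{proof}[of Theorem~\ref{thm:time}]
Number the tests of the loop $j=0,\dots,j^*$. At test $j$, the level is $\rho_j=2^{-j}/d_t$. Define $S_j=\rho_j^{-1/(1+\kappa)}$, and let $c_j$ and $B_j$ be the current values of $(\|r_s\|_1+\|r_t\|_1)/\rho$ and $d_t\rho\|r_s\|_1$. Both residual masses are at most $14S_j^{-\kappa}$. For $j\ge1$ this is Lemma~\ref{lem:mass}, and for $j=0$ it holds because $S_0^\kappa\le\Delta^\kappa\le9$. Therefore
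\[
c_j\le28S_j,\qquad B_j\le14d_tS_j^{-1-2\kappa},\qquad B_0=1,\qquad B_{j+1}\le B_j/2 .
\]
By the stopping rule,
\[
\Sigma:=\sum_{j<j^*}c_j+\omega\, w(B_{j^*})=\sum_{j\le j^*}\min\{c_j,\ \omega\, w(B_j)\}.
\]
We show that $\Sigma=O(Q_\kappa(K))$ for $K=\omega\Lambda$. The function $\bar w$ is nondecreasing and satisfies $\bar w(B/2)\le\bar w(B)/2$. Its nonzero values are at least $1$, so $w\le7\bar w$.

Fix $S\ge1$. Since $S_{j+1}\ge2^{1/3}S_j$, the terms with $S_j<14S$ sum to $O(S)$. The other terms have $B_j\le d_tS^{-1-2\kappa}$, so they sum to at most $14\omega\bar w(d_tS^{-1-2\kappa})$. Writing $x=NS^{-1-2\kappa}$, we obtain
\begin{equation}\label{eq:balance}
\Sigma=O\Bigl(S+\mathbf 1[x>\epsilon]\,\frac K{\epsilon^2}\min\{x,x^2\}\Bigr).
\end{equation}
Taking $S$ to be the first, second or third term of~\eqref{eq:Q} gives $Kx/\epsilon^2=S$, $Kx^2/\epsilon^2=S$ or $x=\epsilon$, respectively. In each case $\Sigma=O(S)$. The fourth term follows from $\Sigma\le14\omega\bar w(B_0)\le14K/(\epsilon^2\delta)$.

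Computing $P$ and building an alias table for $r_s$ take time linear in the number of nodes touched. A walk costs $O(1/\alpha)$ in expectation. By Lemma~\ref{lem:push}, the expected time is $O(1+\Sigma/\alpha)$ when $\omega=1$, and the expected number of queries is $O(1+\Sigma)$ when $\omega=1/\alpha$. \qed
\end{proof}

At the significance threshold $\delta=d_t/m$ proposed in~\cite{lbg}, we have $N=m$, and their $\sqrt m$ bound improves as follows.

\begin{corollary}
If $\pi_s[t]\ge d_t/m$, then relative error $\epsilon$ is achieved with probability at least $1-1/n$ in expected time $O\bigl(\alpha^{-1}(m\ln n/\epsilon^2)^{1/(2+2\kappa)}\bigr)$.
\end{corollary}

\begin{remark}
The speed-up of~\cite{cwy} for small $\alpha$ carries over. Their Theorem~1.2 computes, with high probability, a push pair of level $\rho$ in time $\tilde O(1/(\sqrt\alpha\rho))$. Apply it once at $t$ with $\rho=1/S$, and keep $r_s=e_s$. Balancing as in~\eqref{eq:balance}, or using plain Monte Carlo for the fourth term, gives time $\tilde O(Q_0(\Lambda/\sqrt\alpha)/\sqrt\alpha)$. If $\alpha\le1/\ln(N/\epsilon)$, then $Q_0\le Q_\kappa^{1+2\kappa}=O(Q_\kappa)$. Using Theorem~\ref{thm:time} for larger $\alpha$, we get time $\tilde O(Q_\kappa(\Lambda/\sqrt\alpha)/\sqrt\alpha)$ for every $\alpha$.
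\end{remark}

\section{Extension to Graph Diffusions}\label{sec:diff}

Let $L$ be a random walk length with known law and finite mean $\bar L$, and let $f_s=\EE[e_sW^L]$. A Poisson length gives the heat kernel, and a constant length $\ell$ gives the $\ell$-step transition probabilities. The estimators of~\cite{bl,lbg} run a separate push for each step. We show that the edges read by a single push suffice for all steps. The result bounds queries only, and we make no matching claim about time.

\begin{theorem}\label{thm:diff}
On every undirected graph, $f_s[t]$ can be estimated with the guarantee~\eqref{eq:goal} using $O\bigl(Q_0((1+\bar L)\Lambda)\ln(N/\epsilon)\bigr)$ expected queries.
\end{theorem}

We use the maximal inequality that follows from Rota's theorem~\cite{rota}. Let $1/q+1/q'=1$ with $1<q<\infty$, and take norms and inner products with respect to the degree measure. For $\chi\ge0$,
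\begin{equation}\label{eq:rota}
\bigl\|\sup\nolimits_{k\ge0}W^k\chi\bigr\|_{q'}\le2q\,\|\chi\|_{q'} .
\end{equation}
Indeed, for a stationary walk $(Y_k)$, the sequence $(W^k\chi)(Y_k)$ is a reverse martingale. Its conditional expectation given $Y_0$ is $(W^{2k}\chi)(Y_0)$. Doob's inequality bounds the even powers with constant $q$, and one more application of $W$ handles the odd powers.

\begin{proof}[of Theorem~\ref{thm:diff}]
Discard lengths above $\lmax=\lceil2(1+\bar L)/(\epsilon\delta)\rceil$. This changes $f_s[t]$ by at most $\epsilon\delta/2$. For a parameter $S\ge1$, run \texttt{HalfPush}$(0,e_s,1/S)$ with teleport probability $\alpha'=1/(2\lmax)$. It uses $O(S)$ queries and returns $(p,r)$.

\emph{Splitting the residual by time.} Let $z=p/\alpha'$. Let $\Theta$ be the diagonal matrix with entries $z[v]/(z[v]+r[v])$, taken to be $0$ where $z[v]=0$. Define
\[
y_i=e_s(\Theta W)^i,\qquad r_i=y_i(I-\Theta),\qquad g_i(v)=r_i[v]/d_v .
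\]
These require no new queries, because $\Theta$ is supported on pushed nodes. By~\eqref{eq:pair}, $z+r=e_s+(1-\alpha')(z+r)\Theta W$. Hence $r=\sum_i(1-\alpha')^ir_i$, and so $\sum_{i\le\lmax}r_i\le2r$. Induction on $\ell$ gives $e_sW^\ell=y_\ell\Theta+\sum_{i\le\ell}r_iW^{\ell-i}$. By symmetry, an ordinary walk $Y_0=t,Y_1,\dots$ therefore satisfies
\[
W^\ell[s,t]=(y_\ell\Theta)[t]+\EE[X_\ell],\qquad X_\ell=d_t\sum_{j=0}^\ell g_{\ell-j}(Y_j).
\]

\emph{Bounding the variance.} Fix a node $v$ and $k\le\lmax$. Put $q=2+\ln S$ and $\chi=\mathbf 1_v/d_v$. Then $\|\chi\|_{q'}\le1$ and $\|\sum_{i\le k}g_i\|_q\le2S^{-1+1/q}\le2e/S$. H\"older's inequality and~\eqref{eq:rota} give
\[
d_t\sum_{i\le k}(W^{k-i}g_i)(v)=d_t\sum_{i\le k}\langle g_i,W^{k-i}\chi\rangle\le B:=\frac{4e\,q\,d_t}{S}.
\]
With $k=\ell-j$, the left side is the expected sum of the terms of $X_\ell$ from step $j$ onward, given $Y_j=v$. Thus $\EE[X_\ell]\le B$, and expanding the square gives $\EE[X_\ell^2]\le2B\,\EE[X_\ell]$. Set $X_\ell=0$ for $\ell>\lmax$. Then $X_L$ has mean at most $B$ and variance at most $2B\min\{B,f_s[t]\}$.

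\emph{Balancing.} If $B\le\epsilon\delta/2$, no walks are needed. Otherwise, by Chebyshev's inequality, it suffices to take the median of $O(\Lambda)$ means, each of $O(\epsilon^{-2}\min\{B/\delta,B^2/\delta^2\})$ samples. A sample costs $O(1+\bar L)$ expected queries. Let $S'\le N/\epsilon$ be the least of the first three terms of $Q_0((1+\bar L)\Lambda)$. Take $S=CS'\ln(N/\epsilon)$, with the constant $C$ large enough that $B\le d_t/(2S')$. As in~\eqref{eq:balance}, the walks then cost $O(S')$ queries. Plain Monte Carlo attains the fourth term. \qed
\end{proof}

PPR is the case $1+\bar L=1/\alpha$. So Theorem~\ref{thm:lower} below, with $\Delta\to\infty$, shows that as a bound in terms of the mean length $\bar L\ge1$, Theorem~\ref{thm:diff} is optimal up to its logarithmic factor.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\Delta\ge3$, $1\le d\le\Delta$ and $\epsilon\delta\le c$. An algorithm that satisfies~\eqref{eq:goal} on all inputs with maximum degree at most $\Delta$ and $d_s=d_t=d$ makes $\Omega(Q_\kappa(\Lambda/\alpha))$ expected queries on one of them. If inputs have at most $m$ edges, where $m\ge80d$, the bound is $\Omega(\min\{m,Q_\kappa(\Lambda/\alpha)\})$.
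\end{theorem}

The second bound is also tight, since Algorithm~\ref{alg:main} never repeats a query. The proof even allows queries that test adjacency, return a whole adjacency list, or return a random node.

\smallskip\noindent\textbf{The Hard Instances}: A tree carries the walk outward at the rate allowed by Lemma~\ref{lem:mass}. An expander then spreads it over a set of edges that may be swapped.

Given $S\ge4d$, let $h\ge1$ be the largest integer with $db^{h-1}\le S$. Build a tree in which the root $o$ has $d$ children, nodes at depths $1,\dots,h-1$ have $b$ children, and nodes at depth $h$ have $\lfloor S/(db^{h-1})\rfloor\le b$ children. These last children form the set $Z$ of leaves, and $\nu:=|Z|\in[S/2,S]$.

Let $\Gamma$ be a cubic graph on $2\nu$ nodes with a perfect matching, whose second Laplacian eigenvalue is at least a positive absolute constant. For large $\nu$, a random cubic graph is Hamiltonian~\cite{rw} and has second adjacency eigenvalue at most $2.9$~\cite{friedman} with probability tending to $1$. For the finitely many other $\nu\ge2$, use a cycle with antipodal nodes joined.

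Index the matching edges as $x_zy_z$ for $z\in Z$. Replace $x_zy_z$ by a path $x_z,u_z,z,v_z,y_z$ through the leaf $z$ and two new nodes, and add the \emph{chord} $u_zv_z$. Call the resulting graph $H$, and let $U=\{u_z,v_z:z\in Z\}$. The graph $H$ has maximum degree at most $\Delta$ and at most $10\nu$ edges, and $\vol(U)=6\nu$.

For $J\subseteq Z$, form $G_J$ from two copies of $H$. For each $z\in J$, swap the two copies of its chord, so that each copy of $u_z$ is joined to $v_z$ in the other copy. Let $s$ and $t$ be the two roots, and let $F(J)$ be the value of $\pi_s[t]$ in $G_J$. With adjacency lists ordered as in $H$, any query to $G_J$ can be answered by at most one test of membership in $J$.

\begin{lemma}\label{lem:F}
There are an absolute constant $c_0\in(0,1]$ and a number $\beta>0$ such that:
\begin{enumerate}
\item[(i)] $F(\emptyset)=0$, and adding one element to $J$ changes $F(J)$ by at most $2\beta$;
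\item[(ii)] $F(J)\ge c_0\beta\min\{|J|,\alpha\nu\}$ for every $J$;
\item[(iii)] $\alpha\nu\beta\ge c_0\,d\,\nu^{-1-2\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, vectors are columns and matrices refer to $H$. Let $A_J$ be the adjacency matrix with the entries of the chords in $J$ negated. Put $M_J=D-(1-\alpha)A_J$ and $M=M_\emptyset$. A closed walk at $o$ lifts to a walk from $s$ to $t$ exactly when it traverses chords in $J$ an odd number of times. The Neumann series therefore gives
\[
F(J)=\frac{\alpha d}{2}\bigl(M^{-1}-M_J^{-1}\bigr)[o,o],\qquad |M_J^{-1}|\le M^{-1}\ \text{entrywise}.
\]
The levels of the tree, the set $U$ and the nodes of $\Gamma$ form an equitable partition: the number of neighbors a node has in each class depends only on its own class. Hence $M^{-1}e_o$ takes a single value $g$ on $U$. We set $\beta=\alpha dg^2$.

(i) Let $J'=J\cup\{z\}$ with $z\notin J$. The matrix $M_{J'}-M_J$ has just two nonzero entries, at $(u_z,v_z)$ and $(v_z,u_z)$, both equal to $2(1-\alpha)$. So the $(o,o)$ entry of $M_J^{-1}-M_{J'}^{-1}=M_J^{-1}(M_{J'}-M_J)M_{J'}^{-1}$ is at most $4g^2$ in absolute value.

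(ii) Let $J\ne\emptyset$. Put $M_-=\alpha D+(1-\alpha)\mathcal L$, where $\mathcal L$ is the Laplacian of $H$ without its chords, and write $\mathcal E(\phi)=\phi^TM_-\phi$. Then
\[
\phi^TM_J\phi=\mathcal E(\phi)+(1-\alpha)\Bigl(\sum_{z\notin J}(\phi_{u_z}-\phi_{v_z})^2+\sum_{z\in J}(\phi_{u_z}+\phi_{v_z})^2\Bigr).
\]
Since $M^{-1}e_o$ is constant on $U$, we have $M_-^{-1}e_o=M^{-1}e_o$. Let $a$ be the indicator vector of $\{u_z,v_z:z\in J\}$. By Cauchy--Schwarz, $M_J\succeq M_-+aa^T/(2|J|)$. The Sherman--Morrison formula, with $a^TM_-^{-1}e_o=2|J|g$, now gives
\begin{equation}\label{eq:sm}
F(J)\ge\frac{2\beta|J|^2}{2|J|+a^TM_-^{-1}a}.
\end{equation}
For any $\phi$, let $\bar\phi$ be its mean over the nodes of $\Gamma$. The term $\alpha D$ ensures $\bar\phi^2\le\mathcal E(\phi)/(\alpha\nu)$. The edges of $\Gamma$ correspond to edge-disjoint paths in $H$ of length at most $4$ that use no chord. So the spectral gap of $\Gamma$ gives $\sum_{x\in\Gamma}(\phi_x-\bar\phi)^2=O(\mathcal E(\phi))$. Each node of $U$ has its own neighbor in $\Gamma$, so the same bound holds for the sum over $U$. Therefore
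\[
(a^T\phi)^2\le8|J|^2\bar\phi^2+4|J|\sum_{u\in U}(\phi_u-\bar\phi)^2=O\Bigl(\frac{|J|^2}{\alpha\nu}+|J|\Bigr)\mathcal E(\phi).
\]
As $a^TM_-^{-1}a=\max_{\phi\ne0}(a^T\phi)^2/\mathcal E(\phi)$, part (ii) follows from~\eqref{eq:sm}.

(iii) Consider an ordinary walk from $o$ in $H$, and let $\tau$ be the time at which it first reaches depth $h$. By~\eqref{eq:kappa} and~\eqref{eq:facts}, the process $(1-\alpha)^i\xi^{\text{depth at time }i}$, stopped at $\tau$, is a bounded submartingale. So the PPR walk reaches depth $h$ with probability $\EE[(1-\alpha)^\tau]\ge\xi^{-h}\ge\nu^{-\kappa}/3$. From there it enters $U$ in two steps with probability at least $(1-\alpha)^2\cdot\frac12\cdot\frac23\ge\frac1{12}$.

By equitability, $\pi_u[U]$ is the same for all $u\in U$. With $y=D\mathbf 1_U$, Cauchy--Schwarz gives
\[
\vol(U)\,\pi_u[U]=\alpha\,y^TM^{-1}y\ge\frac{\alpha(y^T\mathbf 1)^2}{\mathbf 1^TM\mathbf 1}=\frac{\vol(U)^2}{\vol(H)},
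\]
so $\pi_u[U]\ge3/10$. Altogether, $6\nu\alpha g=\pi_o[U]\ge\nu^{-\kappa}/120$. Substituting into $\alpha\nu\beta=d\nu(\alpha g)^2$ proves (iii). \qed
\end{proof}

\noindent\textbf{The Cost of Estimating $F$}: The next lemma uses only properties (i) and (ii).

\begin{lemma}\label{lem:info}
There is an absolute constant $R\ge64$ with the following property. Suppose an algorithm estimates every $F(J)$ within $\epsilon\max\{F(J),\delta\}$, with failure probability at most $\pfail\le1/64$ and at most $T$ expected membership tests, where $0<T\le\nu/R$. Then, with $K=\Lambda/\alpha$,
\[
\alpha\nu\beta=O\Bigl(\epsilon\delta\max\bigl\{1,\ \sqrt{T/K},\ \epsilon T/K\bigr\}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $c_1=c_0/25$.

\emph{Case 1: $T<K$ or $\epsilon>c_1$.} Let $k=\lceil\frac\nu{64}\min\{\alpha,\Lambda/T\}\rceil\le\nu/2$. On input $\emptyset$, with probability at least $1/2$, the algorithm makes at most $4T$ tests and outputs at most $\epsilon\delta$. A uniformly random $k$-set avoids the tested elements with probability at least
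\[
(1-8T/\nu)^k\ge e^{-16Tk/\nu}\ge e^{-1/4-\Lambda/4}>2\pfail .
\]
So on some $k$-set $J$, the output is at most $\epsilon\delta$ with probability greater than $\pfail$. Some such output must be correct for $J$, which forces $F(J)\le2\epsilon\delta$. By (ii), $\alpha\nu\beta=O(\epsilon\delta\max\{1,T/K\})$, and this implies the claim in the present case.

\emph{Case 2: $T\ge K$ and $\epsilon\le c_1$.} Let $k=\lfloor\min\{c_1/\epsilon,\sqrt{T/K}\}\rfloor\ge1$. For $0\le j\le k$, let $\PP_j$ put each element in $J$ independently with probability $q_j=j^2\Lambda/(32T)\le\alpha/32$, and let $\mu_j$ be the mean of $F$ under $\PP_j$. Set
\[
\lambda=q_k\nu\ge k^2\Lambda R/32\ge1,\qquad x=c_0\beta\lambda/(8k).
\]
By (i), $\mu_0=0$ and every $\mu_j$ is at most $2\beta\lambda$. By (ii),
\[
\mu_k\ge c_0\beta\,\EE_k\min\{|J|,\lambda\}\ge c_0\beta\bigl(\lambda-\tfrac12\sqrt\lambda\bigr)\ge4kx .
\]
So we can fix $j\ge1$ with $\mu_j-\mu_{j-1}\ge4x$.

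Under any $\PP_i$, reveal the elements one at a time. By (i), the Doob martingale of $F$ has increments of size at most $2\beta$ and total conditional variance at most $4\beta^2\lambda$. Freedman's inequality~\cite{freedman} gives
\[
\PP_i\bigl[|F-\mu_i|\ge x\bigr]\le2\exp\Bigl(-\frac{x^2}{8\beta^2\lambda+4\beta x/3}\Bigr)\le2\exp\Bigl(-\frac{c_0^2\lambda}{576k^2}\Bigr)\le\pfail
\]
once $R$ is large enough. Outside this event, $\epsilon F\le3\epsilon\beta\lambda\le x$.

Suppose that $\epsilon\delta\le x$. Then under $\PP_i$ the output differs from $\mu_i$ by less than $2x$ with probability at least $1-2\pfail$. This distinguishes $\PP_{j-1}$ from $\PP_j$ with two error probabilities summing to at most $4\pfail$. On the other hand, the relative entropy between the two transcripts is at most the expected number of tests times the relative entropy of one test (the chain rule with a stopping time; see~\cite{kcg}). It is therefore at most
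\[
T\,\frac{(q_j-q_{j-1})^2}{q_j(1-q_j)}\le8Tq_1=\frac\Lambda4 .
\]
By the Bretagnolle--Huber inequality~\cite{bh}, the two errors sum to at least $\frac12e^{-\Lambda/4}>4\pfail$, a contradiction.

Hence $\epsilon\delta>x=c_0\beta\nu k\Lambda/(256T)$. This says $\alpha\nu\beta=O(\epsilon\delta\,T/(Kk))$, and the claim follows from the choice of $k$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $T>0$ bound the expected number of queries. By taking the median of a constant number of runs, we may assume $\pfail\le1/64$. Build the instances with $S=\max\{2RT,4d\}$, so that $RT\le\nu\le S$. With $K=\Lambda/\alpha$, Lemma~\ref{lem:F}(iii) and Lemma~\ref{lem:info} give
\begin{equation}\label{eq:final}
NS^{-1-2\kappa}=O\Bigl(\max\bigl\{\epsilon^2T/K,\ \epsilon\sqrt{T/K},\ \epsilon\bigr\}\Bigr).
\end{equation}
If $S=2RT$, the three alternatives give, respectively,
\[
T^{2+2\kappa}=\Omega(KN/\epsilon^2),\qquad T^{3+4\kappa}=\Omega(KN^2/\epsilon^2),\qquad T^{1+2\kappa}=\Omega(N/\epsilon).
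\]
If $S=4d$, the left side of~\eqref{eq:final} is $\Omega(1/\delta)$ by~\eqref{eq:facts}. The third alternative is then impossible for small enough $c$, and each of the others gives $T=\Omega(K/(\epsilon^2\delta))$. In all cases, $T=\Omega(Q_\kappa(K))$.

Finally, the instances have at most $20S$ edges. So for $m\ge80d$, either they have at most $m$ edges and the argument applies, or $T>m/(40R)$. \qed
\end{proof}

\section{Conclusion}

The worst-case query complexity of single-pair PPR estimation in undirected graphs is $\Theta(Q_\kappa(\Lambda/\alpha))$. For fixed $\alpha$, a simple bidirectional estimator attains it in running time as well. The square root of~\cite{lbg} is the limit of the optimal exponent as the maximum degree grows or the teleport probability vanishes. We leave open whether the logarithm in Theorem~\ref{thm:diff} is necessary.

\begin{thebibliography}{99}
\bibitem{acl} R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.
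\bibitem{alno} K. Avrachenkov, N. Litvak, D. Nemirovsky, N. Osipova. Monte Carlo methods in PageRank computation: when one iteration is sufficient. SIAM J. Numer. Anal. 45, 2007.
\bibitem{bl} S. Banerjee, P. Lofgren. Fast bidirectional probability estimation in Markov models. NIPS, 2015.
\bibitem{bj} C. Bertram, M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.
\bibitem{tri} C. Bertram, M. V. Jensen, M. Thorup, H. Wang, S. Yan. Instance-optimality of single-pair Personalized PageRank. arXiv:2611.12198, 2026.
\bibitem{bh} J. Bretagnolle, C. Huber. Estimation des densit\'es: risque minimax. Z. Wahrsch. Verw. Gebiete 47, 1979.
\bibitem{cww} G. Cui, H. Wang, Z. Wei. Mixing time matters: accelerating effective resistance estimation via bidirectional method. arXiv:2503.02513, 2025.
\bibitem{cwy} G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
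\bibitem{freedman} D. A. Freedman. On tail probabilities for martingales. Ann. Probab. 3, 1975.
\bibitem{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195, 2008.
\bibitem{gkn} D. F. Gleich, K. Kloster, H. Nassar. Localization in seeded PageRank. arXiv:1509.00016, 2015.
\bibitem{kcg} E. Kaufmann, O. Capp\'e, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. J. Mach. Learn. Res. 17, 2016.
\bibitem{kwy} T. C. Kwok, Z. Wei, M. Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891, 2025.
\bibitem{lxyz} R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.
\bibitem{lbg} P. Lofgren, S. Banerjee, A. Goel. Bidirectional PageRank estimation: from average-case to worst-case. WAW, 2015. arXiv:1507.08705.
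\bibitem{fastppr} P. Lofgren, S. Banerjee, A. Goel, C. Seshadhri. FAST-PPR: scaling Personalized PageRank estimation for large graphs. KDD, 2014.
\bibitem{page} L. Page, S. Brin, R. Motwani, T. Winograd. The PageRank citation ranking: bringing order to the web. Technical report, Stanford, 1999.
\bibitem{rw} R. W. Robinson, N. C. Wormald. Almost all cubic graphs are Hamiltonian. Random Structures Algorithms 3, 1992.
\bibitem{rota} G.-C. Rota. An ``Alternierende Verfahren'' for general positive operators. Bull. Amer. Math. Soc. 68, 1962.
\bibitem{twwy} M. Thorup, H. Wang, Z. Wei, M. Yang. PageRank centrality in directed graphs with bounded in-degree. arXiv:2508.01257, 2025.
\bibitem{vs} D. Vial, V. Subramanian. On the role of clustering in Personalized PageRank estimation. ACM Trans. Model. Perform. Eval. Comput. Syst. 4, 2019.
\bibitem{zhou} B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.
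\end{thebibliography}

\end{document}
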